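# Predicting Iterated Single-Row Placement with Polynomially Bounded Cell Widths: Two Rows versus Three

Claude

*Autonomous unpublished manuscript*

## Abstract

Kahng, Tucker and Zelikovsky optimize one ordered cell row with an operation count independent of the number of sites, and improve a layout by sweeping this optimization over its rows. We ask whether the placement at which the sweeps converge can be found without performing them. The row length $k$ is given in binary, the total cell width $W$ is polynomially bounded, and ties are broken to the left. For $n$ cells and $m$ nets we show: (i) with two movable rows, the final placement can be computed exactly in time polynomial in $n$, $m$, $W$ and $\log k$; and (ii) with three movable rows, deciding whether it has minimum wirelength is PSPACE-complete, even with two-pin nets and no ties. For any number of rows, we also show that sweeping a scale model with $\mathrm{poly}(n,m,W,1/\varepsilon)$ sites per row predicts every final position to within $\varepsilon k$.

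## 1 Introduction

The *single-row problem* asks for a minimum-wirelength placement of one row of cells in a prescribed order, with the rest of the layout held fixed. Kahng, Tucker and Zelikovsky [11] introduced it, and replaced a dynamic program over the sites by algorithms whose operation counts do not depend on the number of sites. Brenner and Vygen [4] gave a faster implementation. Hougardy, Neuwohner and Schorr [10] treat a pair of rows with double-height cells under displacement costs. When every row has a prescribed order, minimizing wirelength over all rows at once is dual to minimum-cost flow and takes polynomial time (see, e.g., [14]).

In this work we study the *row iteration* of [11], which solves the single-row problem for one row after another and then starts again. This is exact block coordinate descent on a convex piecewise linear function, and such methods can stop short of the optimum [7]. For example, take two aligned cells in different rows, joined by two nets, each with one further net to a distant pad. Neither cell will move. The iteration can also be slow, since cells may cross the layout at one site per sweep. Thus the dependence on the number of sites, which [11] removed for one row, returns for several. We ask whether it can be removed again.

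Prediction is known to be hard for the simplex method [8] and for value iteration [2]. The closest earlier result is due to Goles, Montealegre, Salo and Törmä [9]. They prove that predicting a majority network is PSPACE-complete under block-sequential updates, where adjacent vertices may change simultaneously. Under sequential updates an energy decreases and prediction is polynomial. Our problem differs from their hard case in that (i) every update minimizes one convex function with unit net weights, and (ii) row geometry restricts which cells can influence each other. We know of no earlier complexity result for the outcome of the row iteration.

We obtain the following results, with ties broken to the left.

- For two movable rows, with arbitrary nets and fixed pins, the vector of displacements per sweep changes only $\mathrm{poly}(n,m,W)$ times, however long the rows are. This gives an exact algorithm with runtime $\mathrm{poly}(n,m,W,\log k)$.
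- For three movable rows and polynomially bounded $W$, deciding whether the iteration reaches a global optimum is PSPACE-complete. For every $\delta>0$, it is PSPACE-hard to distinguish an optimal outcome from one that is worse by a factor $m^{1-\delta}$.
- For any number of rows, the outcome can be approximated to within $\varepsilon k$ in time $\mathrm{poly}(n,m,W,1/\varepsilon,\log k)$.

These results concern the iteration run to convergence, whereas the experiments in [11] stop when a sweep gains less than 0.001%. The hard instances have exponentially long rows. For polynomial $k$, direct simulation takes polynomial time.

Section 2 fixes notation, and Section 3 analyzes a single sweep. Sections 4 and 5 solve the two-row case. Section 6 proves hardness for three rows, Section 7 gives the approximation, and Section 8 lists open problems.

## 2 Notation and Problem Formulation

**The Outcome Problem.** The input consists of rows of $k$ sites, $n$ movable cells with prescribed rows and orders, $m$ nets, and a legal initial placement. A *row step* replaces the placement of one row by its coordinatewise leftmost optimum, which exists by Lemma 1. A *sweep* applies row steps to rows $1,2,\ldots$ in turn. We seek the *outcome*, i.e., the first placement reached that a sweep leaves unchanged.

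Our notation is as follows.

- Cell $C_i$ has positive integer width $w_i$ and integer *position* $p_i$, its left edge. In a *legal* placement, the cells of each row lie in $[0,k]$, in order and without overlap.
- $W$ is the total width of all cells. $W_i$ is the total width of the cells preceding $C_i$ in its row.
- A pin is either on a cell $C_i$, at an offset in $\{0,\ldots,w_i-1\}$, or *fixed* at an integer position in $[0,k]$. Pins may share an $x$-coordinate. The wirelength $WL(p)$ is the sum of the horizontal spans of the nets.
- The *anchors* are the row ends $0$ and $k$ and the extreme fixed pins of each net. There are at most $d=n+2m+2$ cells and anchors in total.
- $p^t$ is the placement after $t$ sweeps, and $\|\cdot\|$ is the maximum norm.
- We abbreviate four polynomials in $n$, $m$ and $W$:
$$M=(n+1)(m+1),\qquad H=nW,\qquad t_0=Md,\qquad V=(2t_0+1)H.$$

## 3 Structure of a Sweep

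This section applies to any number of rows. Consider a row $C_1,\ldots,C_h$ with $K$ free sites, and put $y_i=p_i-W_i$. Legality means $0\le y_1\le\cdots\le y_h\le K$.

For a net meeting this row, let $\xi_l$ and $\xi_r$ be the positions of its extreme pins in the row. Let $f_r$ be the maximum of $0$ and the positions of its pins outside the row, including fixed pins. Let $f_l$ be the minimum of $k$ and those positions. The span of the net is
$$\max(\xi_r,f_r)-\min(\xi_l,f_l).$$
We call the two summands the *right term* and the *left term*. Each belongs to one cell. Moving the pin of a term from $\xi$ to $\xi+1$ changes that term by
$$[\xi\ge f]\quad\text{(right term)},\qquad [\xi\ge f]-1\quad\text{(left term)},\tag{1}$$
where brackets denote an indicator. The *breakpoint* of a term of $C_i$ is the value of $y_i$ at which $\xi=f$.

Let $\ell_i$ count the left terms of $C_i$. Let $\mu_{ab}$ be the $(\ell_a+\cdots+\ell_b)$-th smallest breakpoint of $C_a,\ldots,C_b$, or $0$ if that sum is zero. The next lemma is a form of the classical max-min formula of isotonic regression [12].

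**Lemma 1** *The row has a coordinatewise leftmost optimum, given by*
$$y_i^*=\max\Big\{0,\ \min\big\{K,\ \max_{a\le i}\min_{b\ge i}\mu_{ab}\big\}\Big\}.\tag{2}$$

**Proof.** By (1), raising $y_i$ from $s$ to $s+1$ costs $\Delta_i(s)$, the number of breakpoints of $C_i$ that are at most $s$, minus $\ell_i$. Hence
$$WL=\text{const}+\sum_{s=0}^{K-1}\ \sum_{i\in U_s}\Delta_i(s),\qquad U_s=\{i:y_i>s\}.$$
Each $U_s$ is a suffix of the row. For each *level* $s$, choose the shortest suffix that minimizes the inner sum. It contains $i$ exactly when some $a\le i$ satisfies $\Delta_a(s)+\cdots+\Delta_b(s)<0$ for all $b\ge i$. This inequality is equivalent to $s<\mu_{ab}$.

The chosen suffixes are therefore the level sets of (2), so $y^*$ is legal and optimal. Any other optimum also minimizes every inner sum, so its level sets contain the chosen ones. □

We append the anchor positions to the placement as additional coordinates that never change. Then (2) defines the sweep as a map $F$ on all real vectors. This map can be evaluated in polynomial time, and it does not depend on the values of $k$ or the other anchors.

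Order statistics can be written using minima and maxima. Thus every coordinate of $F(u)$ is a min-max expression in *atoms* $u_j+c$, where $c$ is an integer. We have $|c|\le W$ for a row step and $|c|\le H$ for a sweep. In particular, $F$ is *nonexpansive*: $\|F(u)-F(u')\|\le\|u-u'\|$.

A *unit move at level $s$* shifts some cells of one row from $y=s$ to $y=s+1$, or the reverse. Define
$$\Phi(p)=(n+1)\,WL(p)+\sum_{i=1}^n p_i\ \in[0,Mk].$$

**Lemma 2** *Every row step decomposes into legal unit moves, each lowering $\Phi$ by at least 1. Consequently the outcome is $p^{Mk}$.*

**Proof.** Pass through the vectors $\max(y,\min(y^*,s))$ for $s=0,\ldots,K$, and then through $\max(y^*,\min(y,s))$ for $s=K,\ldots,0$. Each nontrivial change replaces one set $U_s$ by its shortest optimal suffix. Either $WL$ drops while $\sum p_i$ rises by at most $n$, or $WL$ is unchanged and $\sum p_i$ drops. □

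Let $F_0$ be obtained from $F$ by setting every constant $c$ to zero. It is the sweep for cells of width zero with pin offsets zero, and the proofs of Lemmas 1 and 2 apply to it unchanged. By nonexpansiveness,
$$\|F^t(u)-F_0^t(u)\|\le tH.\tag{3}$$

**Lemma 3** *The vector $F_0^{t_0}(p^0)$ is fixed by $F_0$. For $t\ge t_0$ we have $\|p^{t+1}-p^t\|\le V$.*

**Proof.** The map $F_0$ commutes with increasing relabelings of the line. Replacing the coordinate values of $p^0$ by their ranks gives a zero-width instance with row length at most $d$. Lemma 2 now yields the first claim. The second follows from (3) for $t=t_0$, and from nonexpansiveness for larger $t$. □

We next show that only polynomially many moves occur near any one location. The proof uses an exponentially weighted energy, a standard device for dissipative equations. Put $\Lambda=8MV$.

**Lemma 4** *For every integer $a$, the whole iteration makes at most $17M\Lambda$ unit moves at levels $s$ with $|s-a|\le\Lambda$.*

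**Proof.** Let $\omega(\xi)=e^{-|\xi-a|/\Lambda}$ and $g(\xi)=\sum_{\eta<\xi}\omega(\eta)$, so that $0\le g\le3\Lambda$. Define $\Phi_g$ like $\Phi$, but apply $g$ to every net endpoint and cell position. Then $0\le\Phi_g\le3M\Lambda$.

In a unit move at level $s$, every endpoint or position that changes moves between $\xi$ and $\xi+1$ for some $\xi\in[s,s+W]$. For such $\xi$,
$$|\omega(\xi)/\omega(s)-1|\le 2W/\Lambda\le 1/(4M).$$
The coefficients of the endpoints and positions in $\Phi$ have total absolute value at most $2M$. Since $\Phi$ drops by at least 1, $\Phi_g$ drops by at least $\omega(s)/2$. This is always positive, and it is at least $1/(2e)$ when $|s-a|\le\Lambda$. Finally, $6e<17$. □

## 4 Exploiting the Geometry of Two Rows

In Sections 4 and 5 there are two movable rows. We consider times $t\ge t_0$.

A nonempty set $Q$ of cells is *isolated* during a time interval $I$ if the other cells and the anchors can be divided into two fixed classes with the following property. At every time in $I$, the first class is more than $2V$ to the left of every cell of $Q$, and the second is more than $2V$ to the right. Distances are measured between positions.

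A row step puts each cell within $W$ of an anchor or a cell of the other row. By Lemma 3, every cell of an isolated set is therefore within $2V$ of a cell of that set in the other row.

The *profile* of a row of $Q$ at time $t$ and lag $\ell$ is the sequence of differences $p_i^{t+\ell}-p_i^t$, listed from left to right. We say that a sequence $e$ *traces* a sequence $r$ if the piecewise linear interpolation of $e$ takes the values $r_1,r_2,\ldots$ in this order, at weakly increasing arguments. This relation is transitive.

Write $\operatorname{var}(e)=\sum_i|e_{i+1}-e_i|$. If $e$ traces $r$, the triangle inequality gives
$$\operatorname{var}(r)+|r_{\rm first}-e_{\rm first}|+|r_{\rm last}-e_{\rm last}|\le\operatorname{var}(e).\tag{4}$$
If moreover $\operatorname{var}(r)=\operatorname{var}(e)>0$, the interpolation makes no detour. The first nonzero increments of $e$ and $r$ then have the same sign.

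The following lemma is analogous to the decrease of sign changes in tridiagonal cooperative systems [13].

**Lemma 5** *Let $Q$ be isolated during $[t,t+\ell+1]$. At lag $\ell$, the row-2 profile at time $t$ traces the row-1 profile at time $t+1$, which traces the row-2 profile at time $t+1$.*

**Proof.** Each assertion compares two placements, $\ell$ sweeps apart, in which the same row has just been optimized. Use primes for the later placement. Let $r$ be the profile of the optimized row and $e$ that of the other row. In both placements, $Q$ is more than $V\ge W$ away from all other cells and anchors.

A *peak* is a maximal constant run of $r$ whose neighbors, if any, are smaller. A *valley* is defined similarly. Let $R$ be a peak with value $\delta$.

Its right neighbor moves by less than $\delta$ between the two placements, so there is a free site to the right of $R$ in the earlier one. Likewise there is a free site to its left in the later one. Where $R$ has no neighbor in $Q$, isolation supplies the free site.

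Shifting $R$ one site right in the earlier placement does not decrease wirelength. Shifting it one site left in the later placement strictly increases wirelength, because that optimum is leftmost. By (1), summing over the terms of $R$,
$$\sum[\xi\ge f]\ >\ \sum[\xi'-1\ge f'].$$
Some term therefore has $f\le\xi$ and $f'\ge\xi'$. For a right term, take the pin or anchor attaining $f'$. For a left term, take the one attaining $f$. Its two positions satisfy
$$q\le\xi,\qquad q'\ge\xi'.\tag{5}$$
By isolation, this *witness* lies on a cell of $Q$ in the other row. That cell has profile value $q'-q\ge\delta$.

Exchanging the two placements shows that a valley of value $\tilde\delta$ has a witness with $\tilde q\ge\tilde\xi$ and $\tilde q'\le\tilde\xi'$. Its profile value is at most $\tilde\delta$.

Now take a peak and a valley that are consecutive. If the peak is on the left, then $q\le\xi<\tilde\xi\le\tilde q$. If the valley is on the left, then $\tilde q'\le\tilde\xi'<\xi'\le q'$. All witnesses lie in one row, whose order is fixed. Hence they occur in the same order as the peaks and valleys.

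Thus $e$ alternately reaches or exceeds each peak and reaches or falls below each valley. By the intermediate value theorem, $e$ traces $r$. If $r$ is constant, it is both a peak and a valley, and the same conclusion holds. □

A *gap* of $Q$ is the difference between the positions of two consecutive cells of $Q$ in row 2. Let $D_\ell(t)$ be the variation of the row-2 profile. Equivalently, it is the sum of the absolute changes of the gaps between times $t$ and $t+\ell$. By Lemma 5 and (4), $D_\ell(t)$ is nonincreasing in $t$ while $Q$ is isolated.

Bounded orbits of $\ell_1$-nonexpansive maps approach periodic orbits [1]. We need a stronger conclusion, with a polynomial bound on the waiting time.

**Lemma 6** *Let $Q$ be isolated during $I$, with all gaps at most $8V$, and put $N=8nV$. After the first $O(N^3)$ sweeps in $I$, all cells of $Q$ have one common displacement per sweep, which is constant until the end of $I$.*

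**Proof.** Encode the gaps at time $t$ by a vector $u(t)\in\{-1,1\}^N$. For each gap and each $h\in\{1,\ldots,8V\}$, one coordinate records whether the gap is at least $h$. Unused coordinates are constant. Then
$$\langle u(t),u(t+\ell)\rangle=N-2D_\ell(t).$$
Each of $D_1,\ldots,D_N$ drops at most $N$ times. Consider the first $N^2+1$ blocks of $2N+2$ consecutive times in $I$. (If $I$ is shorter, there is nothing to prove.) In one of these blocks, the inner product depends only on $\ell$ for every $\ell\le N$. We claim that $D_1=0$ in this block.

Any $N+1$ vectors in $\mathbb R^N$ are dependent. Hence, for some $b\le N$ and coefficients with $\alpha_0\alpha_b\ne0$,
$$\sum_{j=0}^b\alpha_j\,u(t+j)=0\tag{6}$$
holds at one place in the block. The Euclidean norm of the left side depends only on the inner products. So (6) holds whenever $t,\ldots,t+b$ lie in the block. The $2N+1$ successive differences of each coordinate satisfy the same recurrence.

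Suppose that $D_1>0$. Since $D_1$ is constant in the block, the remark after (4) shows that the leftmost nonzero gap change has the same sign in every sweep. The leftmost gap that changes at all during the block is therefore monotone. So some coordinate of $u$ changes exactly once, and its difference sequence has a single nonzero entry.

This entry has at least $N$ zeros on one side. Aligning it with $\alpha_0$ or $\alpha_b$ contradicts the recurrence, which proves the claim.

The row-2 profile at lag 1 is thus constant. A constant sequence traces only sequences with that same value. By Lemma 5, all later profiles of both rows have this value. □

## 5 Skipping Algorithm

Call $t$ a *turn* if $p^{t+2}-p^{t+1}\ne p^{t+1}-p^t$. Between turns the placement moves along a straight line, and our algorithm jumps to the end of that line.

**Lemma 7** *With two movable rows, the iteration has $O(dM^2n^6V^5)$ turns. This bound is polynomial in $n$, $m$ and $W$ and independent of $k$.*

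**Proof.** Call a sweep *quiet* if it makes no unit move at a level within $\Lambda$ of an anchor. By Lemma 4, at most $17dM\Lambda$ sweeps are not quiet. They divide the time after $t_0$ into $O(dM\Lambda)$ quiet intervals. Fix one such interval.

During it, cells within $\Lambda/2$ of an anchor do not move, and no other cell enters these zones. Consider two consecutive anchors whose zones do not meet. Since $\Lambda/2\ge4(n+1)V$, each of the two facing half-zones contains an open interval, longer than $2V$, with no cell position in it. The cells between these two intervals, if any, form an isolated set. Thus all moving cells belong to at most $n$ isolated sets. Fix one of them, $Q$.

The integer $D_1$ of $Q$ is nonincreasing and at most $2nV$. Divide the quiet interval into at most $2nV+1$ *stretches* on which it is constant. Call a gap *wide* if it exceeds $8V$, and *narrow* otherwise.

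First note that $Q$ splits into two isolated sets at any gap that stays above $6V$. Indeed, every row-1 cell is within $2V$ of a row-2 cell on one side of the gap. The two sides are therefore more than $2V$ apart. No cell can change sides in one sweep, since all displacements are at most $V$.

We claim that a gap which becomes wide during a stretch remains wide for the rest of that stretch. Let $\rho(t)$ be its change from time $t$ to time $t+1$. Suppose that $t$ and $t+1$ lie in the stretch, that $\rho(t)>0$, and that the gap is wide at time $t+1$. It then exceeds $6V$ at times $t$, $t+1$ and $t+2$. Applying Lemma 5 and (4) to the two sides separately gives
$$0=D_1(t+1)-D_1(t)\le|\rho(t+1)|-\rho(t)-|\rho(t+1)-\rho(t)|.$$
If $\rho(t+1)\le0$, the right side equals $-2\rho(t)<0$. Hence $\rho(t+1)>0$, and the claim follows by induction.

Each gap therefore changes between wide and narrow at most twice per stretch. A stretch consists of at most $2n+1$ *phases* in which the set of wide gaps is fixed. In a phase, cut $Q$ at its wide gaps and apply Lemma 6 to all parts. The displacements in $Q$ change at only $O(n^3V^3)$ times in that phase, including its ends.

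The total number of turns is at most
$$t_0+O\big(dM\Lambda\cdot n\cdot nV\cdot n\cdot n^3V^3\big)=O(dM^2n^6V^5).\qquad\square$$

**Skipping Algorithm**

```
1. p <- initial placement, with the anchors appended
2. v <- F(p) - p
   if v = 0 then output p and stop
3. S <- {0}
   for all i, j with v_i != v_j and all integers |c| <= 2H
      add the solution s of p_i + s*v_i = p_j + s*v_j + c to S
4. Among the positive integers ceil(s), ceil(s)+1 with s in S,
   find the least t such that F(p + t*v) != p + (t+1)*v
5. p <- p + t*v and go to Step 2
```

**Theorem 1** *With two movable rows and leftmost tie-breaking, the Skipping Algorithm finds the outcome in time polynomial in $n$, $m$, $W$ and $\log k$. Whether the outcome is globally optimal can be decided within the same bound.*

**Proof.** Let $t$ be the least positive integer at which $F(p+tv)-p-(t+1)v$ is nonzero. It exists because the iteration stays inside the rows. The next $t$ sweeps lead exactly to $p+tv$.

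As a function of real $t\ge0$, this expression is affine between consecutive points of $S$ and beyond the last one, since no two atoms change order there. An affine function that vanishes at two points vanishes identically. Hence $t$ is one of the first two integers of some piece, and Step 4 finds it.

Each round ends at a new turn and uses $O(d^2H)$ evaluations of $F$ on numbers of polynomial length. Lemma 7 bounds the number of rounds. Finally, we compare the wirelength of the outcome with the minimum, which is the value of an integral linear program with difference constraints. □

## 6 Hardness for Three Rows

With a third row, the witnesses in Lemma 5 need no longer be ordered. We use two rows as a shift register and one long cell in the remaining row as its feedback.

**Recurrence Problem.** We are given a set $J$ of at least three positive integers, with maximum $L$, together with bits $b_{1-L},\ldots,b_0$ and a binary integer $T\ge1$. For $t\ge1$, let $b_t=1$ exactly when at least three of the bits $b_{t-j}$, $j\in J$, equal 1. The task is to determine $b_T$.

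Threshold recurrences have been studied as neuronal automata with memory [5], and we do not claim the idea of packing a network into one recurrence as new. We prove the version that we need, using a set with distinct triple sums (cf. [3]).

**Lemma 8** *The Recurrence Problem is PSPACE-hard.*

**Proof.** We start from the following PSPACE-complete problem [9, Lemma 9 of the arXiv version]. A map on $h$ bits is given, each output being the AND or OR of at most two inputs. One asks whether a specified bit ever becomes 1 when the map is iterated from a given string. Add a bit, initially 0, that is the OR of itself and the specified bit. Its value at step $2^h$ is the answer.

Make two banks, each with three copies of every bit. A copy reads only from the other bank. A copy of an AND of two distinct inputs reads two copies of each input. Every other copy reads all three copies of each of its inputs. We obtain a loopless digraph on nodes $1,\ldots,\nu$ that simulates the map, where a node becomes 1 exactly when at least three in-neighbors are 1.

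Set $B=3\nu^2+1$, $\varphi_a=a+a^2B+a^3B^2$ and $P=3\varphi_\nu+1$. A sum of three values $\varphi_a$, taken modulo $P$, determines the first three power sums of their indices. It therefore determines the multiset of indices. The same follows for sums of two values. Define
$$J=\{P+\varphi_c-\varphi_a:\ a\to c\text{ is an arc}\}.$$
Distinct arcs give distinct elements, and $L\le2P$.

We claim that $b_{(s-2)P+\varphi_a}$ is the state of node $a$ at step $s$, and that all other bits are 0. We choose the bits with $-2P<t\le0$ accordingly and use induction on $t$. The element of $J$ given by $a\to c$ can read a 1 at time $t$ only if
$$t\equiv\varphi_c+\varphi_g-\varphi_a\pmod P$$
for some node $g$.

Suppose that $t\equiv\varphi_e$ for a node $e$. Then $\{e,a\}=\{c,g\}$. Since $a\ne c$, we have $c=e$ and $g=a$. The recurrence thus reads exactly the previous states of the in-neighbors of $e$, together with zeros.

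Otherwise $a\notin\{c,g\}$. A second representation of $t$ gives $\{c,g,a'\}=\{c',g',a\}$, so $a'=a$ and $c'\in\{c,g\}$. At most two arcs can then read a 1, and $b_t=0$.

This proves the claim. Take $T=(2^h-2)P+\varphi_a$, where $a$ is a copy of the added bit. □

We now build the layout. Fix an integer $q\ge2$, and put $E=T+1$ and $k=6L+2T+5$. Each cell $C$ has position $o_C+x(C)$, for a constant $o_C$.

- Row 1 contains a cell $G$ with $o_G=0$, followed by a cell $Z'$ with $o_{Z'}=6L$.
- Row 2 contains $A_L,\ldots,A_1$, with $o_{A_j}=6(L-j)+3$.
- Row 3 contains $B_L,\ldots,B_1$, with $o_{B_j}=6(L-j)$, followed by $Z$ with $o_Z=6L$.

The width of $G$ is $6L-2$, and every other width is 5. Write $z=x(Z)$ and $z'=x(Z')$. Table 1 lists the nets. A *pad net* joins offset 0 of a cell to a fixed pin placed so as to give the stated length.

| Net and pin offsets | Length | Copies |
|---|---|---|
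| $G$ at $6L-3$, $A_1$ at 0 | $\lvert x(A_1)-x(G)\rvert$ | 5 |
| $A_j$ at 0, $B_j$ at 3 | $\lvert x(B_j)-x(A_j)\rvert$ | 1 |
| Delay net: $B_j$ at 0, $A_{j+1}$ at 2 ($j<L$) | $\lvert x(A_{j+1})-x(B_j)-1\rvert$ | 1 |
| Delay net: $B_j$ at 1, $G$ at $6(L-j)$ ($j\in J$) | $\lvert x(G)-x(B_j)-1\rvert$ | 1 |
| Pad net of a cell $C$ | $\lvert x(C)-E\rvert$ | 1 per delay net on $C$ |
| Pad net of $A_1$ | $\lvert x(A_1)-E\rvert$ | 1 |
| $A_1$ at 3, $Z$ at 0 | $\lvert z-x(A_1)\rvert$ | 1 |
| $Z$ at 0, $Z'$ at 0 | $\lvert z-z'\rvert$ | $q+1$ |
| $Z$ at 1, $Z'$ at 0 | $\lvert z-z'+1\rvert$ | 1 |
| Pad net of $Z$ | $\lvert z-T\rvert$ | $q$ |

Table 1: Nets of the three-row instance.

Initially $x(G)=b_0$, $x(A_j)=x(B_j)=b_{1-j}$, and $z=z'=2T$. The register will drift right while it evaluates the recurrence. The pair $Z,Z'$ will drift left until the register meets it.

**Lemma 9** *Every row step on this instance has a unique optimum. After sweep $t$,*
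$$x(G)=\min(E,\,t+b_t),\qquad x(A_j)=x(B_j)=\min(E,\,t+b_{t-j+1}).\tag{7}$$
*Moreover, $z=2T-t$ for $t<T$ and $z=T+b_T$ for $t\ge T$. In each sweep, $z'$ takes the previous value of $z$.*

**Proof.** The stated placements of each row are legal. Indeed, consecutive register cells in a row have origins 6 apart and $x$-values differing by at most 1. Also $z,z'\ge T$, while register cells have $x\le T+1$.

No net joins two cells of one row. It therefore suffices to show that each stated value uniquely minimizes the cost of its own cell. That cost has the form $\sum|x-c|$. A point is its unique minimizer if more than half of the *targets* $c$ are at or below it, and more than half are at or above it. We use induction on $t$, taking the rows in order.

*Row 1.* Let $g=\min(E,t+b_t)$. The cell $G$ has $2|J|+5$ targets:

- five from $A_1$, each at most $\min(E,t)$;
- $|J|$ pad targets equal to $E$;
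- one input target $\min(E+1,t+b_{t-j})$ for each $j\in J$.

The pads and at least three inputs are at least $g$. If $g=E$, the pads and the five targets from $A_1$ are at most $g$. If $g<E$, those five targets and at least $|J|-2$ inputs are at most $g$. Hence $x(G)=g$.

For $Z'$, all but one of its $q+2$ targets equal $z$.

*Row 2.* Five of the eight targets of $A_1$ equal $x(G)$. For $j>1$, the three targets of $A_j$ are $E$, the value $\min(E+1,t+b_{t-j+1})$, and a value at most $\min(E,t)$. Their median is as in (7).

*Row 3.* One target of $B_j$ is $x(A_j)$. Its other targets come in pairs: a delay target at most $\min(E,t)$, and a pad target $E$. Thus $x(B_j)=x(A_j)$.

The targets of $Z$ are $T$ with multiplicity $q$, $z'$ with multiplicity $q+1$, and the two values $z'-1$ and $x(A_1)$. If $z'=T$, their median is $T$. If $z'>T$, it equals the median of $z'-1$, $z'$ and $x(A_1)$.

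For $t<T$ we have $x(A_1)\le t+1\le 2T-t=z'-1$, so $z=2T-t$. For $t=T$, the median of $T$, $T+1$ and $T+b_T$ is $T+b_T$. Afterwards $x(A_1)=T+1$, and $z$ does not change. □

**Theorem 2** *With three movable rows, polynomially bounded $W$ and binary $k$, deciding whether the outcome is globally optimal is PSPACE-complete. For every fixed $\delta>0$, it is PSPACE-hard to distinguish an optimal outcome from one whose wirelength is at least $m^{1-\delta}$ times the optimum. Both statements hold for instances with only two-pin nets in which every row step has a unique optimum.*

**Proof.** Simulation uses polynomial space by Lemma 2. For hardness, let $\beta=L-1+|J|$ be the number of delay nets. By Lemma 9, the outcome has $x=E$ on the whole register and $z=z'=T+b_T$. Its wirelength is
$$\beta+2+(q-1)b_T.$$

Every placement has wirelength at least $\beta+2$. To see this, group each delay net with one pad net from each of its two cells. The groups can be chosen disjoint, and each has total length at least 1. Two further disjoint groups give
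$$|z-z'|+|z-z'+1|\ge1,\qquad |z-T|+|z-x(A_1)|+|x(A_1)-E|\ge1.$$
The bound is attained by the legal placement with $x=E$ on the register and $z=z'=T$.

Thus the outcome is optimal exactly when $b_T=0$. Since PSPACE is closed under complement, Lemma 8 gives the first statement. For the second, take $q=\beta^{\lceil2/\delta\rceil}$. As $m=O(\beta+q)$, the ratio $(\beta+1+q)/(\beta+2)$ is at least $m^{1-\delta}$ for large $\beta$, which padding ensures. □

Because there are no ties, Theorem 2 applies to every exact single-row solver.

## 7 Scale-Model Algorithm

The answer in Section 6 is stored in a displacement of one site. We now show that the coarse shape of the outcome is predictable for any number of rows. It is enough to keep the cells and nets and shrink the white-space.

**Scale-Model Algorithm** (for $0<\varepsilon<1$)

```
1. N  <- ceil((8*H*M/eps)^2)
   k' <- ceil(28*d*H*N^2/eps)
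   if k <= k' then run the row iteration directly and stop
2. Build a model with the same cells and nets and k' sites per row:
      move each anchor a to floor(a*k'/k)
      start each cell C_i at W_i + floor((k'-W)*p_i/k)
3. Run the row iteration on the model
4. Output its final positions multiplied by k/k'
```

The initial placement of the model is legal. It is within $W+1\le2H$ of $(k'/k)p^0$.

To compare the two layouts, we replace many sweeps by one implicit step. For $\lambda\ge1$, put $\gamma=\lambda/(1+\lambda)$. Let $J_\lambda(u)$ be the unique solution $y$ of the contraction equation
$$y=(1-\gamma)u+\gamma F(y).$$
Subtracting two such equations shows that $J_\lambda$ is nonexpansive. The following estimate is of the Crandall–Liggett type [6, 15]. We include its short proof.

**Lemma 10** *Let $\delta=\|F(u)-u\|$. Then $\|J_\lambda^j(u)-u\|\le j\lambda\delta$ for all $j$. If $t=N\lambda$ is an integer, then $\|J_\lambda^N(u)-F^t(u)\|\le2\delta t/\sqrt N$.*

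**Proof.** We have $\|J_\lambda(u)-u\|\le\gamma(\|J_\lambda(u)-u\|+\delta)$. Together with nonexpansiveness, this gives the first claim.

The numbers $a_{j,t}=\|J_\lambda^j(u)-F^t(u)\|$ satisfy
$$a_{j,t}\le(1-\gamma)a_{j-1,t}+\gamma a_{j,t-1},\qquad a_{j,0}\le j\lambda\delta,\qquad a_{0,t}\le t\delta.$$
Let $S_j$ be a sum of $j$ independent variables, each taking the value $i\ge0$ with probability $(1-\gamma)\gamma^i$. The numbers $\delta\,\mathbb E|S_j-t|$ satisfy these relations with equality, so they bound $a_{j,t}$. Finally, $S_N$ has mean $N\lambda$ and variance $N\lambda(1+\lambda)\le4N\lambda^2$. □

Put $\theta=M/N$. For $\kappa\in\{k,k'\}$, define $R_\kappa(x)=J_{\theta\kappa}(\kappa x)/\kappa$. The next lemma adapts the usual comparison between discounted and mean payoffs [16].

**Lemma 11** *If $k\ge k'$, then for every $x$,*
$$\|R_k(x)-R_{k'}(x)\|\le\frac{4d\,(\|x\|+\theta H)}{\theta k'}.$$

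**Proof.** Let $y=kR_k(x)$ and $y'=k'R_{k'}(x)$, with corresponding factors $\gamma$ and $\gamma'$. Write each coordinate $F_i$ as a minimum of maxima of atoms. Choose a maximum that attains the minimum at $y$. Within it, choose an atom $u_{\pi(i)}+c_i$ that is largest at $y'$. Then
$$F_i(y)\ge y_{\pi(i)}+c_i,\qquad F_i(y')\le y'_{\pi(i)}+c_i.$$
Fix $i$, and let $g_j$ be coordinate $\pi^j(i)$ of $x+\theta c$. Unrolling the defining equations gives
$$\frac{y_i}{k}\ge(1-\gamma)\sum_{j\ge0}\gamma^jg_j,\qquad \frac{y'_i}{k'}\le(1-\gamma')\sum_{j\ge0}\gamma'^jg_j.$$

The path $i,\pi(i),\ldots$ enters a cycle. Let $\bar g$ be the mean of $g_j$ on that cycle. Complete cycles contribute zero to the partial sums of $g_j-\bar g$, so these sums have absolute value at most $2d(\|x\|+\theta H)$. Summation by parts puts both discounted averages within $2d(\|x\|+\theta H)/(\theta k')$ of $\bar g$.

This bounds $y'_i/k'-y_i/k$. Exchanging $y$ and $y'$ bounds the opposite difference. □

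**Theorem 3** *For any number of rows and leftmost tie-breaking, the Scale-Model Algorithm finds every position of the outcome to within $\varepsilon k$. Its runtime is polynomial in $n$, $m$, $W$, $1/\varepsilon$ and $\log k$.*

**Proof.** The algorithm performs at most $Mk'+1$ sweeps, which gives the runtime. Assume that $k>k'$.

Put $z=F_0^{t_0}(p^0/k)$. By Lemma 3 and the positive homogeneity of $F_0$, we have $F_0(z)=z$. Also $\|z\|\le1$. Hence $\|F(\kappa z)-\kappa z\|\le H$ for $\kappa\in\{k,k'\}$.

Let $u_\kappa$ be the outcome of the layout with $\kappa$ sites. By (3), that layout is within $(t_0+2)H$ of $\kappa z$ after $t_0$ sweeps. A further $M\kappa$ sweeps reach $u_\kappa$. Lemma 10, with $\lambda=\theta\kappa$, now gives
$$\big\|u_\kappa/\kappa-R_\kappa^N(z)\big\|\le\frac{(t_0+2)H}{k'}+\frac{2HM}{\sqrt N}.$$

For $j<N$, Lemma 10 also gives $\|R_k^j(z)\|+\theta H\le1+MH\le2MH$. Apply Lemma 11 at these $N$ points and use the nonexpansiveness of $R_{k'}$. We obtain
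$$\|R_k^N(z)-R_{k'}^N(z)\|\le 8dHN^2/k'.$$
Since $2(t_0+2)\le6dN^2$, adding the estimates yields
$$\|u_k/k-u_{k'}/k'\|\le\frac{4HM}{\sqrt N}+\frac{14dHN^2}{k'}\le\varepsilon.\qquad\square$$

The dependence on $1/\varepsilon$ cannot be replaced by a polynomial in $\log(1/\varepsilon)$ unless P = PSPACE. Indeed, $\varepsilon=1/(3k)$ determines the outcome exactly.

## 8 Conclusions and Future Directions

For polynomially bounded cell widths and leftmost tie-breaking, the number of movable rows determines whether the row iteration can be shortcut. With two rows, the trajectory consists of polynomially many straight segments. With three rows, it can carry out any polynomial-space computation while it descends a convex objective. For any number of rows, a scale model recovers its coarse outcome.

We have run no experiments. Our polynomials have high degree, and we have made no attempt to lower them. Three questions remain open:

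- Does Theorem 1 extend to widths given in binary?
- Does it extend to tie-breaking rules that depend on the current placement?
- Does Theorem 2 hold for three rows when every cell has bounded width? Our construction needs one long cell.
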